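# What Causal Games Can Predict: A Representation Theorem for Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal game, an interventional query has one answer for each equilibrium. As the intervention varies, these answers form a relation between what is done to the game and what may be observed. Hammond et al. showed how to obtain this relation from a game. We solve the inverse problem, in which the game is hidden, by settling three questions:

i) Which relations can a causal game produce?

ii) Which families of relations can it produce when decision rules may be either fixed or left free?

iii) What can be decided about the hidden game from these relations?

For question i), we prove that the possible relations are exactly the compact semi-algebraic ones that *stably span*, a condition expressed by the vanishing of one stable homotopy class. Two agents with sufficient recall and binary variables produce all of them. The classical degree condition is a complete test if and only if there are at most three controls or at most two queries. For question ii), we give three necessary and sufficient axioms. For question iii), we show that the existence of a game is decidable, while the need for cycles in its relevance graph is undecidable.

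## Notation

| Symbol | Object |
|---|---|
| $B=[0,1]^k$ | Settings of the controls |
| $A=[0,1]^m$ | Values of the queries |
| $\Gamma$, $\Gamma(b)$ | A relation in $B\times A$, and its set of answers at $b$ |
| $W$ | The wall $\partial B\times A$ |
| $\Gamma^{\sharp}$, $\partial\Gamma$ | $\Gamma\cup W$ and $\Gamma\cap W$ |
| $\Gamma^{(n)}$ | $\Gamma$ with $n$ idle controls |
| $\iota$ | The map $\partial B\to\Gamma^{\sharp}$, $b\mapsto(b,0)$ |
| $\boldsymbol\pi$, $\pi_D$ | Policy profile, decision rule |
| $\pi_j(\cdot)$, $\pi^s_j(\cdot)$ | Homotopy group, reduced stable homotopy group |
| $\Sigma$ | Unreduced suspension |
| $\operatorname{clip}$ | Coordinatewise projection onto $[0,1]$ |

## 1 Introduction

A regulator who changes a subsidy must allow for firms adapting to it. The causal games of Hammond et al. [15] model such a change as a *pre-policy intervention*: the agents learn of it and then play an equilibrium of the modified game. Since there may be several equilibria, the model predicts a set of possible effects.

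A basic question about any class of causal models is what it rules out. For structural equation models, this is answered by the axioms of Galles and Pearl [12] and Halpern [14]. For games with hidden agents, the known results point in two directions. At a single intervention, the answer set can be any non-empty compact semi-algebraic set [19, 27]. Across a continuum of interventions there are restrictions, since equilibria cannot simply jump [4, 17]. To our knowledge, the full set of restrictions has not been determined.

This paper determines it. There is one condition, which can be stated without reference to agents, utilities, or fixed points. It can be checked by an algorithm, and from any relation satisfying it we can build a causal game with exactly the prescribed answers.

### 1.1 Contributions

i) Which relations can a causal game produce?

- We define *stable spanning* and prove that it characterises these relations (Theorem 1). A relation that fails the condition cannot even be approximated by games.
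- We find exactly the dimensions in which degree theory suffices (Theorem 3). Beyond them, every non-zero element of the stable homotopy groups of spheres yields a pattern of effects that no game can produce (Proposition 3).

ii) Which families of relations arise when decision rules may be fixed or left free?

- We characterise them by tameness, composition, and one spanning axiom that links the different interventions (Theorem 2).

iii) What can be decided about the hidden game?

- We give an algorithm that decides whether a game exists and, if so, constructs one (Theorem 4).
- We prove that no algorithm decides whether a given game can be emulated by games with acyclic relevance graphs (Theorem 5).

Section 2 gives the background. All proofs are in Appendix A.

### 1.2 Related Work

Datta [8] showed that every real algebraic variety is isomorphic to a set of totally mixed equilibria. Levy [19] and Vigeral and Viossat [27] showed that every non-empty compact semi-algebraic subset of a cube is a projection of an equilibrium set.

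The closest work is Levy's on parameterised games. He represents upper semicontinuous semi-algebraic correspondences with non-empty convex values as projections of equilibrium correspondences [19]. He later does the same for the fixed-point correspondences of continuous semi-algebraic maps [20]. This identifies games with fixed-point systems, and our Lemma 4 is a version of it for causal games. It leaves the problem of recognising, from a relation alone, whether any such system exists. That is the problem we solve.

Necessary conditions go back to Browder [4], the structure theorem of Kohlberg and Mertens [17], and Mertens' homological essentiality [22]. Govindan and Wilson [13] use essentiality after suspension to define an equilibrium refinement. That parameterised fixed points give rise to stable maps is due to Dold [9], and our Proposition 1 is an elementary form of his transfer. Our contribution is the converse and the results that build on it.

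Cyclic causal models with latent variables are studied by Bongers et al. [3]. Theorem 1 also applies to the continuous models of this kind with compact convex state spaces. Our algorithmic results use theorems of Brown [5] and Čadek et al. [6].

## 2 Background

### 2.1 Causal Games

**Definition 1** ([15, 18]). A **causal game** $\mathcal M$ consists of a DAG over chance, decision, and utility variables with finite domains, together with a conditional probability distribution (CPD) for each non-decision variable. Decisions and utility variables belong to agents. A **decision rule** $\pi_D$ is a CPD for the decision $D$. A **policy profile** $\boldsymbol\pi$ gives a rule for every decision and turns $\mathcal M$ into a causal Bayesian network. Agent $i$ values it by the expected sum of their utility variables $\boldsymbol U^i$.

We write $\mathrm{dom}(\boldsymbol\Pi)$ for the polytope of policy profiles. The parents and descendants of $D$ are $\mathbf{Pa}_D$ and $\mathbf{Desc}_D$.

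**Definition 2** ([15, 18]). A profile is **$\mathcal R^{\mathrm{BR}}$-rational** if no agent gains by changing one of their decision rules. It is a **Nash equilibrium (NE)** if no agent gains by changing any number of them.

**Definition 3** ([18, 23]). The **relevance graph** has an edge from a decision $D'$ to another decision $D$, owned by agent $i$, if a new parent of $D'$ would be d-connected to $\boldsymbol U^i\cap\mathbf{Desc}_D$ given $D$ and $\mathbf{Pa}_D$. The game has **sufficient recall** if this graph is acyclic on each agent's decisions.

If there is no edge from $D'$ to $D$, then the distribution of $\boldsymbol U^i\cap\mathbf{Desc}_D$ given $D$ and $\mathbf{Pa}_D$, wherever defined, does not depend on $\pi_{D'}$ [18].

### 2.2 Semi-Algebraic Sets and Homotopy

A set is *semi-algebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semi-algebraic if its graph is. We use three facts.

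- **Quantifier elimination.** First-order definitions over the reals give semi-algebraic sets [2, §2.2].
- **Finiteness.** An open semi-algebraic subset of $\mathbb R^n$ is a finite union of finite intersections of sets $\{P>0\}$, with $P$ polynomial [2, Theorem 2.7.2].
- **Triangulation.** A compact semi-algebraic set is semi-algebraically homeomorphic to a finite simplicial complex. Finitely many given semi-algebraic subsets can be made unions of open simplices [1, Theorem 5.43].

For real algebraic coefficients, quantifier elimination and triangulation are effective [1].

From [16] we use the homotopy extension property, simplicial approximation, the Freudenthal suspension theorem, and the fact that $\pi^s_*$ is a reduced homology theory. We also use that collapsing a contractible subcomplex is a homotopy equivalence, and that a finite complex embedded in Euclidean space is a retract of a neighbourhood.

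Distances are in the maximum norm. A set *lies within $\delta$ of* $\Gamma$ if each of its points is at distance at most $\delta$ from $\Gamma$.

## 3 Answer Relations and Spanning

### 3.1 Experiments

Fix $k,m\ge1$.

**Definition 4.** An **experiment** with $k$ controls and $m$ queries consists of:

- causal games $(\mathcal M_b)_{b\in B}$ with a common graph and common domains, whose CPDs are continuous semi-algebraic functions of $b$;
- a continuous semi-algebraic query map $\varphi:B\times\mathrm{dom}(\boldsymbol\Pi)\to A$;
- a notion of **rational outcome**, which is either $\mathcal R^{\mathrm{BR}}$-rationality or, if the graph has sufficient recall, NE.

Its **answer relation** is
$$\Gamma=\{(b,\varphi(b,\boldsymbol\pi)) : b\in B,\ \boldsymbol\pi\text{ is a rational outcome of }\mathcal M_b\}.$$

We think of $\mathcal M_b$ as the result of a pre-policy intervention with setting $b$. The queries may be probabilities of events, probabilities under further post-policy interventions, or rescaled expected utilities. Thus $\Gamma(b)$ is the answer to an interventional query in the sense of [15]. Every answer relation is compact, by continuity of expected utility, and semi-algebraic, by quantifier elimination.

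**Definition 5.** An experiment is **standard** if:

- it has two agents, sufficient recall, and only binary variables;
- each $b_j$ is the probability that a parentless chance variable equals $1$, and no other CPD depends on $b$;
- each query is the probability that some variable equals $1$;
- its NEs and $\mathcal R^{\mathrm{BR}}$-rational profiles coincide.

**Example 1** (Technology Adoption). Two firms simultaneously choose whether to adopt a standard. A subsidy $X$ is then paid with probability $b$. Firm $i$ receives $D^i(D^{3-i}+2X-\tfrac32)$, and we ask for the probability that the first firm adopts.

The answers are $0$ for $b\le\frac34$, and $1$ for $b\ge\frac14$, and $\frac32-2b$ for $\frac14\le b\le\frac34$. Deleting the middle branch leaves a compact relation with an answer at every $b$. Yet no game produces it, because it contains no path from $b=0$ to $b=1$. We now find the general form of this obstruction.

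### 3.2 Spanning

**Definition 6.** Let $\Gamma\subseteq B\times A$ be compact and semi-algebraic, and let $\Gamma^{\sharp}=\Gamma\cup W$, where $W=\partial B\times A$. A **membrane** for $\Gamma$ is a continuous map $(q,h):B\to\Gamma^{\sharp}$ whose first component $q$ maps each facet of $B$ into itself. We say that $\Gamma$ **spans** if it has a membrane. We say that it **stably spans** if, for some $n\ge0$, the relation
$$\Gamma^{(n)}=\{((b,t),a):(b,a)\in\Gamma,\ t\in[0,1]^n\},$$
which has $k+n$ controls, spans.

A membrane is a disc stretched across the wall inside the relation. It may fold back over the controls, as in Example 1. The added controls $t$ have no effect on the answers, but they give the membrane more room to fold.

**Lemma 1.** *$\Gamma^{(n)}$ spans if and only if $\Sigma^n\iota$ is null-homotopic. Hence the following are equivalent: $\Gamma$ stably spans; the class of $\iota$ in $\pi^s_{k-1}(\Gamma^{\sharp})$ is zero; $\Gamma^{(k+1)}$ spans.*

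### 3.3 The Characterisation

A **continuous system** of dimension $n$ consists of a non-empty compact convex set $C\subseteq\mathbb R^n$ and continuous maps $f:B\times C\to C$ and $h:B\times C\to A$. Its **solution relation** is $\{(b,h(b,z)):z=f(b,z)\}$. This is a cyclic causal model with hidden state $z$.

**Theorem 1.** *For a compact semi-algebraic $\Gamma\subseteq B\times A$, the following are equivalent.*

1. *$\Gamma$ is the answer relation of an experiment.*
2. *$\Gamma$ is the answer relation of a standard experiment.*
3. *For every $\delta>0$, the solution relation of some continuous system lies within $\delta$ of $\Gamma$.*
4. *$\Gamma$ stably spans.*

Necessity has two steps. We replace best responses by logit responses [21], and then turn the hidden state of the resulting system into idle controls.

**Lemma 2.** *For every experiment and $\delta>0$, the solution relation of some continuous system lies within $\delta$ of the answer relation. If the relevance graph is acyclic, so does the graph of some continuous function $B\to A$.*

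**Proposition 1.** *For every compact semi-algebraic $\Gamma$ there is $\delta>0$ with the following property. If the solution relation of a continuous system of any dimension $n$ lies within $\delta$ of $\Gamma$, then $\Gamma^{(n)}$ spans.*

For sufficiency, we have the agents search the membrane for a point above the current setting of the controls. A membrane may use points of the wall that are not in $\Gamma$, so we first move the wall outwards. Let $o$ be the centre of $B$, and put
$$\nu(b)=2\max_j|b_j-\tfrac12|,\qquad \rho(b)=o+\frac{b-o}{\max(\frac12,\nu(b))}.$$
The map $\rho$ expands $[\frac14,\frac34]^k$ onto $B$ and sends the rest of $B$ radially to $\partial B$.

**Lemma 3.** *If $\Gamma$ stably spans, so does $\Gamma^+=\{(b,a):(\rho(b),a)\in\Gamma\}$.*

Given $G:B\times[0,1]^N\to\mathbb R^N$, call coordinate $i$ **settled** at $(b,z)$ if
$$G_i(b,z)>0\Rightarrow z_i=1\qquad\text{and}\qquad G_i(b,z)<0\Rightarrow z_i=0.$$

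**Proposition 2.** *If $\Gamma$ stably spans, there are $d$ and a continuous semi-algebraic $G:B\times[0,1]^d\times A\to\mathbb R^{d+m}$ such that*
$$\Gamma=\{(b,a):\text{for some }w\in[0,1]^d,\text{ all coordinates are settled at }(b,w,a)\}.$$

The last step implements $G$ in a game. It uses the arithmetic gadgets of [7, 10], applied to semi-algebraic data as in [19, 20, 27].

**Lemma 4.** *Let $G:B\times[0,1]^N\to\mathbb R^N$ be continuous and semi-algebraic. There are games $\mathcal M_b$ as in Definition 5, with parentless decisions $Z_1,\dots,Z_N$, such that the following holds for all $b$, $z$, and $S\subseteq\{1,\dots,N\}$. After fixing $\pi_{Z_i}(1)=z_i$ for $i\in S$, there is a rational outcome with $\pi_{Z_i}(1)=z_i$ for all $i$ if and only if every $i\notin S$ is settled at $(b,z)$.*

## 4 Interventions on Decision Rules

A causal game also lets us impose a decision rule on an agent, or leave the agent free to choose it. Each choice of which rules to impose gives a different experiment. We now characterise these experiments jointly.

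Take an experiment under $\mathcal R^{\mathrm{BR}}$, now allowing $k=0$ or $m=0$. Designate $\ell\ge1$ binary parentless decisions $D_1,\dots,D_\ell$, and write $x_i=\pi_{D_i}(1)$.

**Definition 7.** For $S\subseteq\{1,\dots,\ell\}$, let $\Gamma_S$ be the set of triples $(b,x,\varphi(b,\boldsymbol\pi))$ such that, in $\mathcal M_b$, every rule of $\boldsymbol\pi$ is a best response except possibly those for $D_i$ with $i\in S$. The family $(\Gamma_S)_S$ is the **answer system** of the experiment.

Thus $\Gamma_S$ records the results of all hard pre-policy interventions on the rules in $S$.

**Theorem 2.** *A family of sets $\Gamma_S\subseteq B\times[0,1]^\ell\times A$ is an answer system if and only if it satisfies the following axioms.*

- **Tameness.** *Each $\Gamma_S$ is compact and semi-algebraic.*
- **Composition.** *If $S\subseteq S'$, then $\Gamma_S\subseteq\Gamma_{S'}$.*
- **Spanning.** *The set*
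$$\Lambda=\{((b,x),(a,t)) : t\in[0,1]^\ell,\ (b,x,a)\in\Gamma_{\{i\,:\,t_i\ne x_i\}}\},$$
*with controls $(b,x)$ and answers $(a,t)$, contains a compact semi-algebraic relation that stably spans.*

*Every answer system is that of a standard experiment.*

Composition is the set-valued form of the axiom of the same name in [12]: fixing a rule at the value it already takes leaves an outcome rational. In the third axiom, $t_i$ is a value towards which the owner of $D_i$ would like to move. A rule needs to be imposed only where $t_i\ne x_i$. This axiom cannot be checked one intervention at a time.

**Example 2** (Crossed Responses). Let $\ell=2$, $k=m=0$, and $p=(\frac14,\frac14)$. Put
$$\Gamma_\varnothing=\{p\},\quad \Gamma_{\{1\}}=\{x_2=\tfrac12\}\cup\{p\},\quad \Gamma_{\{2\}}=\{x_1=\tfrac12\}\cup\{p\},\quad \Gamma_{\{1,2\}}=[0,1]^2.$$

The first two axioms hold, and each relation is separately realisable. Suppose one game produced all four. Fix $x_1$ as a control, and ask for $x_2$ and the rescaled gain from choosing $D_1=1$. By Corollary 1 below, the answers contain a path from $x_1=0$ to $x_1=1$, which must stay on $x_2=\frac12$. Either the gain vanishes somewhere on this path, or it has constant sign and one endpoint is a best response. In both cases $\Gamma_\varnothing$ meets the line $x_2=\frac12$, a contradiction.

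## 5 Connections to Degree Theory

The usual invariant of equilibria is a signed count. We now determine when it captures all of Theorem 1.

**Definition 8.** The **degree** of a compact semi-algebraic $\Gamma$ is the non-negative generator of the image of the projection $H_k(\Gamma,\partial\Gamma;\mathbb Z)\to H_k(B,\partial B;\mathbb Z)=\mathbb Z$.

**Theorem 3.** *Every answer relation has degree one. The converse holds for all compact semi-algebraic $\Gamma\subseteq[0,1]^k\times[0,1]^m$ if and only if $k\le3$ or $m\le2$.*

Two cases can be recognised directly. The second extends Levy's theorem [19], on a cube, from convex to homologically trivial values.

**Corollary 1.** *Let $\Gamma$ be compact and semi-algebraic.*

1. *If $k=1$, then $\Gamma$ is an answer relation if and only if it contains a path from $b=0$ to $b=1$.*
2. *If every $\Gamma(b)$ has the integral homology of a point, for instance if it is contractible, then $\Gamma$ is an answer relation.*

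**Example 3** (Complex Roots). Identify $B$ and $A$ with the squares $[-1,1]^2$ and $[-2,2]^2$ in $\mathbb C$, and let $R_j=\{(b,a):a^j=b\}$.

The set $R_j$ is a disc whose boundary winds $j$ times around $\partial B$, so it has degree $j$. No game therefore returns exactly the square roots of its control, and none returns exactly the cube roots. For $R_2\cup R_3$, however, the image in Definition 8 contains both $2$ and $3$. So some game returns exactly the square roots and cube roots together.

To see what degree misses, let $k,m\ge2$, let $\mathbb S\subseteq A$ be a round $(m-1)$-sphere, and let $\alpha:\partial B\to\mathbb S$ be continuous and semi-algebraic. Every homotopy class has such a representative. Define
$$\Gamma_\alpha(b)=\begin{cases}\mathbb S&\text{if }\nu(b)\le\frac12,\\ \{\alpha(\rho(b))\}&\text{otherwise.}\end{cases}$$

**Proposition 3.** *$\Gamma_\alpha$ spans if and only if $\alpha$ is null-homotopic. It is an answer relation if and only if $\alpha$ is stably null-homotopic. It has degree one whenever $k\ne m$.*

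The Hopf map $S^3\to S^2$ generates $\pi_3(S^2)=\mathbb Z$, and its stable class has order two [16]. It gives a relation with four controls, three queries, connected answer sets, and degree one, which no game produces. Twice the Hopf map gives an answer relation that does not span. The idle controls in Definition 6 are therefore needed.

## 6 Applications

In this section, sets are given by formulae with real algebraic coefficients, and games by real algebraic parameters.

### 6.1 Testing for a Game

For a fixed graph and fixed domains, quantifier elimination decides whether a standard experiment has a given answer relation. Searching over graphs in this way does not terminate if no game exists. The spanning condition supplies the missing test.

**Theorem 4.** *There is an algorithm that decides whether a semi-algebraic set is an answer relation, and whether a family of semi-algebraic sets is an answer system. When the answer is yes, it returns a standard experiment that realises the input.*

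### 6.2 Testing for Cycles

A game with an acyclic relevance graph, called a game of *sufficient information* in [11], can be solved one decision rule at a time. We may therefore ask whether an observed relation requires agents who adapt to one another.

**Definition 9.** A relation $\Gamma$ can be **emulated acyclically** if, for every $\delta>0$, there is an experiment with an acyclic relevance graph whose answer relation lies within $\delta$ of $\Gamma$.

**Proposition 4.** *A compact semi-algebraic $\Gamma$ can be emulated acyclically if and only if, for every $\delta>0$, the graph of some continuous function $B\to A$ lies within $\delta$ of $\Gamma$. In that case $\Gamma$ spans.*

Example 1 thus requires a cycle. So does the relation built from twice the Hopf map, although all of its answer sets are connected. In general the question cannot be answered by an algorithm.

**Theorem 5.** *It is undecidable whether the answer relation of a given standard experiment can be emulated acyclically. This holds with nine controls and three queries.*

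## 7 Discussion

### 7.1 Advantages and Disadvantages of the Criterion

Stable spanning assumes nothing about the number of agents, their information, or their utilities. A relation that violates it refutes every game at once. By Lemma 2 and Proposition 1, the refutation has a positive margin that does not shrink as the games grow.

This generality has costs. The condition concerns a continuum of settings: any non-empty compact semi-algebraic answer sets at finitely many settings can be realised, by adding the graph of a piecewise linear function through them. The realising games are not generic and may be very large, and we give no complexity bound in Theorem 4. Theorem 2 is stated only for designated decisions that are binary and parentless.

### 7.2 Future Work

A natural next step is to characterise the relations compatible with a partly known graph. Another is to treat refinements such as trembling hand perfection, whose answer relations need not be closed. Finally, Proposition 1 shows that the least $n$ for which $\Gamma^{(n)}$ spans is a lower bound on the dimension of any continuous system realising $\Gamma$. It would be useful to know when this bound is attained.

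## A Proofs

### Section 3

**Proof of Lemma 1.** Let $(q,h)$ be a membrane. On $\partial B$, the straight-line homotopy from $(q,h)$ to $\iota$ stays in $W$, because $b$ and $q(b)$ share a facet. As $(q,h)$ is defined on all of $B$, the map $\iota$ is null-homotopic. Conversely, a null-homotopy extends $\iota$ over $B$, and any such extension is a membrane. This proves the case $n=0$.

Write $\iota^{(n)}$ for the corresponding map of $\Gamma^{(n)}$. Up to the order of coordinates,
$$(\Gamma^{(1)})^{\sharp}=(\Gamma^{\sharp}\times[0,1])\cup(B\times A\times\{0,1\}),$$
$$\partial(B\times[0,1])=(\partial B\times[0,1])\cup(B\times\{0,1\}).$$
In each space, collapse the two ends to two points. The ends are contractible subcomplexes, so we obtain homotopy equivalences onto $\Sigma\Gamma^{\sharp}$ and $\Sigma\partial B$. These carry $\iota^{(1)}$ to $\Sigma\iota$. By induction, $\iota^{(n)}$ agrees with $\Sigma^n\iota$ up to homotopy equivalences, and the first claim follows from the case $n=0$.

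The space $\Sigma^n\Gamma^{\sharp}$ is $(n-1)$-connected. By Freudenthal's theorem, suspension is an isomorphism on its homotopy group in degree $k+n-1$ when $k+n-1<2n-1$. This holds for all $n\ge k+1$, which gives the second claim. ∎

**Proof of Lemma 2.** Fix $\varepsilon\in(0,1)$. Given $b$ and $\boldsymbol\pi$, mix every CPD and every decision rule with the uniform distribution, giving the latter weight $\varepsilon$. The resulting joint distribution is strictly positive. Under it, let $E^i(\boldsymbol\pi)$ be agent $i$'s expected utility, and for each decision $D$ of agent $i$ put
$$Q_D^{\boldsymbol\pi}(\mathbf{pa},d)=\mathbb E\Big[\sum_{U\in\boldsymbol U^i\cap\mathbf{Desc}_D}U\ \Big|\ \mathbf{pa},d\Big].$$
This is continuous in $(b,\boldsymbol\pi)$ and independent of $\pi_D$. If $\boldsymbol\sigma'$ differs from $\boldsymbol\sigma$ only at $D$, then
$$E^i(\boldsymbol\sigma')-E^i(\boldsymbol\sigma)=(1-\varepsilon)\sum_{\mathbf{pa}}\Pr(\mathbf{pa})\sum_d(\sigma'_D-\sigma_D)(d\mid\mathbf{pa})\,Q^{\boldsymbol\sigma}_D(\mathbf{pa},d).\tag{1}$$

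Define a continuous system on $C=\mathrm{dom}(\boldsymbol\Pi)$ by $h=\varphi$ and
$$f(b,\boldsymbol\pi)_D(d\mid\mathbf{pa})\propto\exp\big(Q^{\boldsymbol\pi}_D(\mathbf{pa},d)/\varepsilon\big).$$
This distribution maximises the mean of $Q_D^{\boldsymbol\pi}(\mathbf{pa},\cdot)$ plus $\varepsilon$ times the entropy. Its mean is therefore within $\varepsilon c$ of the maximum, where $c=\max_D\log|\mathrm{dom}(D)|$. By (1), at a fixed point $\boldsymbol\pi$ no agent gains more than $\varepsilon c$ by changing one rule.

Suppose the game has sufficient recall. Order an agent's decisions $D_1,\dots,D_r$ so that the relevance graph has no edge from $D_j$ to $D_l$ for $j<l$. Carry out any deviation one rule at a time, in this order. When $D_l$ is changed, $Q_{D_l}$ is still equal to $Q^{\boldsymbol\pi}_{D_l}$. By (1), the total gain is at most $r\varepsilon c$.

Expected utility is jointly continuous in $(b,\boldsymbol\pi,\varepsilon)$, including at $\varepsilon=0$. Hence every limit of fixed points $(b_\varepsilon,\boldsymbol\pi_\varepsilon)$ as $\varepsilon\to0$ is a setting together with a rational outcome. By compactness, for small $\varepsilon$ the whole solution relation lies within $\delta$ of the answer relation.

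Finally, the $D$-component of $f$ depends only on $b$ and on the rules of $D$'s predecessors in the relevance graph. If that graph is acyclic, solving in topological order gives a continuous fixed point $\boldsymbol\pi(b)$. The required function is $b\mapsto\varphi(b,\boldsymbol\pi(b))$. ∎

**Proof of Proposition 1.** Choose $\delta>0$ so that the closed $2\delta$-neighbourhood of $\Gamma^{\sharp}$ in $B\times A$ has a retraction $r$ onto $\Gamma^{\sharp}$. Let $(C,f,h)$ be a system as in the statement.

After an affine change of coordinates, $C\subseteq[\frac14,\frac34]^n$. Extend $f$ and $h$ to $B\times[0,1]^n$ by composing with the Euclidean projection onto $C$. This creates no new fixed points. Put
$$F(b,z)=z-f(b,z),\qquad H(b,z)=(b,h(b,z)).$$
The set on which $\operatorname{dist}(H,\Gamma)\ge2\delta$ is compact and contains no zero of $F$. So there is $\eta\in(0,\frac14)$ such that $r(H)$ is defined wherever $|F|\le2\eta$. Define
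$$\lambda=\operatorname{clip}(2-|F|/\eta),\qquad (\tilde b,\tilde a)=\lambda\,r(H)+(1-\lambda)H,\qquad \tau_i=\operatorname{clip}\Big(\frac12+\frac{F_i}{2\eta}\Big),$$
taking $(\tilde b,\tilde a)=H$ where $|F|\ge2\eta$. We claim that the continuous map $(b,z)\mapsto((\tilde b,\tau),\tilde a)$ is a membrane for $\Gamma^{(n)}$.

If $|F|\le\eta$, then $(\tilde b,\tilde a)=r(H)\in\Gamma^{\sharp}$. Otherwise some $\tau_i$ is $0$ or $1$. In both cases the image lies in $(\Gamma^{(n)})^{\sharp}$.

It remains to check the facets. If $b\in\partial B$, then $H\in W$ is fixed by $r$, so $\tilde b=b$. If $z_i=0$, then $F_i\le-\frac14$, so $\tau_i=0$. If $z_i=1$, then $F_i\ge\frac14$, so $\tau_i=1$. ∎

**Proof of Lemma 3.** The space $(\Gamma^+)^{\sharp}$ consists of a copy of $\Gamma$ over the inner cube, joined to $W$ by the cylinder $\partial\Gamma\times[\frac12,1]$. The map $(b,a)\mapsto(\rho(b),a)$ onto $\Gamma^{\sharp}$ collapses the interval factor of this cylinder.

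This map is a homotopy equivalence. To see this, attach $\Gamma\times[\frac12,1]$ to $W$ along $\partial\Gamma\times\{1\}$. The resulting space deformation retracts onto $\Gamma^{\sharp}$ by moving the last coordinate to $1$. Since $\partial\Gamma$ is a subcomplex of $\Gamma$, it also deformation retracts onto $(\Gamma^+)^{\sharp}$ [16, Proposition 0.16]. Our map is the first retraction restricted to the second subspace.

The map is the identity on $W$, so it carries $\iota$ to $\iota$. Now apply Lemma 1. ∎

**Proof of Proposition 2.** First, $\Gamma$ is non-empty, since otherwise $\iota$ would be a homotopy equivalence of spheres and would not be stably null. By Lemma 3, for some $n$ there is a membrane $(q,h)$ for $(\Gamma^+)^{(n)}$, defined on $[0,1]^d$ with $d=k+n$.

We may take it to be semi-algebraic. Triangulate its target semi-algebraically so that the product of each facet of $[0,1]^d$ with $A$ is a subcomplex, and take a simplicial approximation. This sends each point into the smallest closed simplex containing its original image, so the facet condition is preserved.

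Let $v(b)\in(0,1)^d$ have first $k$ coordinates $b_j/2+\frac14$ and all other coordinates $\frac12$. The map $\rho$ sends these first $k$ coordinates to $b$. If $q(w)=v(b)$, then $(q(w),h(w))$ is not in the wall, so it lies in $(\Gamma^+)^{(n)}$. Therefore
$$q(w)=v(b)\ \Longrightarrow\ (b,h(w))\in\Gamma.\tag{2}$$
Define
$$G(b,w,a)=\operatorname{dist}((b,a),\Gamma)\cdot\big(v(b)-q(w),\ h(w)-a\big).$$
If $(b,a)\in\Gamma$, then $G=0$ and every coordinate is settled, whatever $w$ is.

Suppose instead that $(b,a)\notin\Gamma$ and every coordinate is settled. If $w_i=0$, then $q_i(w)=0$ and so $G_i>0$, which forces $w_i=1$. Thus $w_i\neq0$, and similarly $w_i\ne1$. Hence $G_i=0$ for each $i\le d$, that is, $q(w)=v(b)$. Next, $h_j(w)>a_j$ would force $a_j=1$, which is impossible, and $h_j(w)<a_j$ is excluded in the same way. So $a=h(w)$, and (2) gives $(b,a)\in\Gamma$, a contradiction. ∎

**Proof of Lemma 4.** *The circuit.* A circuit is a finite list of entries that begins with $b_1,\dots,b_k,z_1,\dots,z_N$. Each later entry, called a gate, is $\operatorname{clip}(p)$ for a multi-affine polynomial $p$ in earlier entries.

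Copying and multiplying entries produces any monomial in $(b,z)$. For any polynomial $P$ we can therefore produce $\operatorname{clip}(P)$, which is positive exactly where $P$ is. Products and clipped sums give intersections and unions of positivity sets. Extend $G$ to all of Euclidean space by clipping its arguments. The sets $\{G_i>0\}$ and $\{G_i<0\}$ are then open. By the finiteness theorem, some circuit has gates $e_i^+$ and $e_i^-$ that are positive exactly on these respective sets, for inputs in the cube. Thus $e_i^+-e_i^-$ has the same sign as $G_i$.

*The game.* Represent $b_j$ by a parentless binary chance variable. For every other entry, introduce parentless binary decisions $V$ for agent 1 and $V'$ for agent 2. Write $v$ and $v'$ for their probabilities of choosing $1$. The decision for the entry $z_i$ is $Z_i$. Assign the following multi-affine *gains*, in which entries stand for the probabilities of the corresponding variables:
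$$\gamma_V=2v'-1,\qquad \gamma_{V'}=p-v\ \text{ for a gate }\operatorname{clip}(p),\qquad \gamma_{Z_i'}=e_i^+-e_i^-.$$

For each decision $D$, give its owner a utility variable $U_D\in\{0,1\}$. Its parents are $D$ and the variables occurring in $\gamma_D$. When these take values $d$ and $\mathbf y$, let $U_D=1$ with probability $\frac12+\kappa\,d\,\gamma_D(\mathbf y)$, for a small constant $\kappa>0$. The parents are independent and $\gamma_D$ is multi-affine, so
$$\mathbb E[U_D]=\tfrac12+\kappa\,\pi_D(1)\,\gamma_D,$$
with $\gamma_D$ evaluated at the probabilities.

No gain involves a decision of its own agent. Each agent's expected utility is therefore affine in their own probabilities, and NEs coincide with $\mathcal R^{\mathrm{BR}}$-rational profiles. These are the profiles in which each free decision equals $1$ if its gain is positive and $0$ if its gain is negative.

The game has sufficient recall. The only utility variable of $D$'s owner that descends from $D$ is $U_D$. No other decision of that agent is a parent of $U_D$, and any longer path to $U_D$ is blocked by a collider at a utility variable.

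*Its outcomes.* Consider a gate in a rational outcome. If $v<\operatorname{clip}(p)$, then $v'=1$ and so $v=1$, a contradiction. If $v>\operatorname{clip}(p)$, then $v'=0$ and so $v=0$, again a contradiction. Hence every gate is evaluated correctly. For $i\notin S$, $G_i>0$ now forces $z_i'=1$ and then $z_i=1$, while $G_i<0$ forces $z_i=0$. So $i$ is settled.

Conversely, suppose every $i\notin S$ is settled. Evaluate the gates correctly, and set each $v'$ to $1$, $0$, or $\frac12$ according as $\gamma_{V'}$ is positive, negative, or zero. Every free decision is then a best response. ∎

**Proof of Theorem 1.** Clearly (2) implies (1). Lemma 2 shows that (1) implies (3), and Proposition 1 that (3) implies (4). Given (4), apply Lemma 4 with $S=\varnothing$ to the map $G$ of Proposition 2. Taking as queries the probabilities of the decisions that represent $a$ gives (2). ∎

### Section 4

**Proof of Theorem 2.** *Necessity.* Tameness follows from continuity and quantifier elimination. Composition holds because enlarging $S$ removes constraints.

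For spanning, form the experiment with controls $(b,x)$ in which each $D_i$ is a chance variable equal to $1$ with probability $x_i$. Let $\gamma_i$ be the difference in its original owner's expected utility between the rules $D_i=1$ and $D_i=0$. Take as queries $\varphi$ and $t_i=\operatorname{clip}(x_i+\gamma_i)$. By Theorem 1, the answer relation is compact, semi-algebraic, and stably spanning. We have $t_i=x_i$ exactly when $x_i$ is a best response, so this relation is contained in $\Lambda$.

*Sufficiency.* Let $\Omega\subseteq\Lambda$ be given by the spanning axiom. For each $S$, let $\Omega_S$ consist of the points $((b,x),(a,t))$ such that
$$(b,x,a)\in\Gamma_S,\qquad t_i=x_i\ \ (i\notin S),\qquad |t_i-x_i|\ge\tfrac12\ \ (i\in S).$$
This is a compact semi-algebraic subset of $\Lambda$ that projects onto $\Gamma_S$. The relation $\Omega'=\Omega\cup\bigcup_S\Omega_S$ stably spans because it contains $\Omega$.

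Proposition 2 gives a map $G$ for $\Omega'$, with controls $(b,x)$ and coordinates $(w,a,t)$. Make each $x_i$ a further coordinate, with component $t_i-x_i$. This coordinate is settled exactly when $t_i=x_i$. Apply Lemma 4, whose proof also covers $k=0$, and designate the decisions that represent $x$. The $S$-component of the resulting answer system is
$$\{(b,x,a):((b,x),(a,t))\in\Omega'\text{ for some }t\text{ with }t_i=x_i\text{ for all }i\notin S\}.$$
It contains $\Gamma_S$ because $\Omega_S\subseteq\Omega'$. It is contained in $\Gamma_S$ by composition and the inclusion $\Omega'\subseteq\Lambda$. ∎

### Section 5

We prove Proposition 3 first, since Theorem 3 uses it.

**Proof of Proposition 3.** The set $\partial\Gamma_\alpha$ is the graph of $\alpha$, and $W$ deformation retracts onto it. So $\Gamma_\alpha^{\sharp}$ deformation retracts onto $\Gamma_\alpha$. Moving $b$ radially inwards then deforms $\Gamma_\alpha$ onto $\{o\}\times\mathbb S$. The resulting homotopy equivalence $\Gamma_\alpha^{\sharp}\to\mathbb S$ carries $\iota$ to $\alpha$. The first two claims follow from Lemma 1 and Theorem 1.

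For any compact semi-algebraic $\Gamma$, excision gives $H_k(\Gamma,\partial\Gamma)\cong H_k(\Gamma^{\sharp},W)$. By naturality, the map in Definition 8 is then the boundary map to $\tilde H_{k-1}(W)=\mathbb Z$. By exactness,
$$\Gamma\text{ has degree one}\iff\iota_*=0\text{ on }\tilde H_{k-1}(\partial B).\tag{3}$$
If $k\ne m$, then $\tilde H_{k-1}(\mathbb S)=0$, which proves the last claim. ∎

**Proof of Theorem 3.** Let $T=\Gamma^{\sharp}/W$. The stable Hurewicz maps commute with the boundary maps
$$\pi^s_k(T)\to\pi^s_{k-1}(W)=\mathbb Z,\qquad \tilde H_k(T)\to\tilde H_{k-1}(W)=\mathbb Z,$$
and give an isomorphism between their targets. By exactness, Lemma 1, and Theorem 1, $\Gamma$ is an answer relation if and only if the first map is onto. It has degree one if and only if the second is onto. So answer relations have degree one. The converse holds whenever the Hurewicz map $\pi^s_k(T)\to\tilde H_k(T)$ is onto, which we verify in two cases.

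*The case $k\le3$.* Every class in $H_k(T)$ is the image of the fundamental class of a closed oriented smooth $k$-manifold [26]. Oriented manifolds of dimension at most three are stably parallelisable [24]. After choosing a framing, the Pontryagin–Thom construction gives an element of $\pi_k^s(T)$ with the required image.

*The case $m\le2$.* The space $T$ is the one-point compactification of $\Gamma\setminus W$. The latter is closed in $(0,1)^k\times\mathbb R^m$, which is semi-algebraically homeomorphic to $\mathbb R^{k+m}$. Thus $T$ is a proper compact semi-algebraic subset of $S^{k+m}$. Let $T^c$ be its complement.

Spanier–Whitehead duality gives an isomorphism $\tilde E_k(T)\cong\tilde E^{m-1}(T^c)$ for every spectrum $E$, natural in $E$ [28]. It identifies our Hurewicz map with the map from reduced stable cohomotopy to reduced cohomology of $T^c$ in degree $m-1$. For $m=2$ this map is onto, since every class in $H^1$ is pulled back from $S^1$. For $m=1$ it is onto, since $\tilde H^0$ is generated by classes pulled back from $S^0$.

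*The remaining cases.* For $k=4$ and $m=3$, Proposition 3 applied to the Hopf map gives a relation of degree one that is not an answer relation. Adding an idle control suspends $\iota$, by the proof of Lemma 1. Adding a query that is constantly $0$ replaces $\Gamma^{\sharp}$ by a space that deformation retracts onto it. Neither operation affects stable spanning or condition (3). This gives counterexamples for all $k\ge4$ and $m\ge3$. ∎

**Proof of Corollary 1.** For $k=1$, we have $\pi_0^s=\tilde H_0$. So the class of $\iota$ vanishes exactly when the two components of $W$ are joined by a path in $\Gamma^{\sharp}$. As $\Gamma$ is closed, any such path has a subpath in $\Gamma$ from one component to the other.

For the second part, every fibre of the projection $\Gamma^{\sharp}\to B$ is either $\Gamma(b)$ or $A$. Each is a finite complex with the integral homology, and hence cohomology, of a point. By the Vietoris–Begle theorem [25, §6.9], a continuous surjection of compact Hausdorff spaces with such fibres induces an isomorphism in Čech cohomology. Thus the finite complex $\Gamma^{\sharp}$ has the homology of a point. Its double suspension is also simply connected, and so is contractible. Hence $\Sigma^2\iota$ is null-homotopic.

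Both parts now follow from Lemma 1 and Theorem 1. ∎

### Section 6

**Proof of Theorem 4.** Quantifier elimination decides compactness and inclusions, so only the spanning conditions remain. We use Brown's algorithm [5], which computes the isomorphism type of $\pi_j$ of a finite simply connected simplicial complex, for any $j\ge2$.

*Relations.* Put $n=k+1$ and $J=(\Gamma^{(n)})^{\sharp}$. This space is homotopy equivalent to $\Sigma^n\Gamma^{\sharp}$, so it is simply connected. Triangulate $J$ so that the $2k$-sphere embedded by $\iota^{(n)}$ is a subcomplex. Let $J'$ be obtained by attaching a cone to this sphere. Then
$$\pi_{2k}(J')=\pi_{2k}(J)/\langle[\iota^{(n)}]\rangle.$$
A finitely generated abelian group is not isomorphic to any of its proper quotients. Hence $\iota^{(n)}$ is null-homotopic if and only if $\pi_{2k}(J')\cong\pi_{2k}(J)$. Brown's algorithm decides this, and by Lemma 1 it decides stable spanning.

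*Systems.* Write $B\times A$ for the cube containing $\Lambda$, and $W$ for its wall. We reduce the spanning axiom to a test on one compact set. Triangulate $B\times A$ so that $W$ and $\Lambda$ are unions of open simplices. In the barycentric subdivision, let $\Omega_0$ be the full subcomplex on the barycentres of the open simplices in $\Lambda$. Each open simplex of the subdivision lies in the original open simplex of one of its vertices, so $\Omega_0\subseteq\Lambda$.

For the same reason, every point of $\Lambda$ has positive barycentric weight on some vertex of $\Omega_0$. Discarding the other weights and normalising defines a continuous map $r:\Lambda\to\Omega_0$. For $p\in\Lambda\cap W$, the segment from $p$ to $r(p)$ in the triangulation lies in $W$.

Let $\Omega\subseteq\Lambda$ be compact and semi-algebraic. On $\partial\Omega$, the map $r$ is homotopic within $W$ to the inclusion. By homotopy extension, there is a map $\Omega\to\Omega_0^{\sharp}$ equal to the inclusion on $\partial\Omega$. Extending it by the identity on $W$ gives a map $\Omega^{\sharp}\to\Omega_0^{\sharp}$ that carries $\iota$ to $\iota$. By Lemma 1, if $\Omega$ stably spans then so does $\Omega_0$. The axiom therefore holds exactly when $\Omega_0$ stably spans.

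*Construction.* If the test succeeds, enumerate the graphs of standard experiments, together with the choices of control variables, queried variables, and designated decisions. For each, the existence of CPDs giving a standard experiment that realises the input is a first-order sentence. By Theorem 1 or Theorem 2, one of these sentences is true. Quantifier elimination finds it and supplies real algebraic CPDs. ∎

**Proof of Proposition 4.** Suppose the answer relation of an experiment with an acyclic relevance graph lies within $\delta/2$ of $\Gamma$. By Lemma 2, the graph of some continuous function lies within $\delta$ of $\Gamma$.

Conversely, let $g:B\to A$ be continuous and let $N\ge1$. Represent each $b_j$ by a parentless binary chance variable. For $j\le k$ and $1\le l\le N$, introduce a parentless binary decision with gain $b_j-l/N$, implemented as in Lemma 4. Let $c_j$ be the number of these decisions with index $j$ that equal $1$. Add binary chance variables $Y_1,\dots,Y_m$ with $\Pr(Y_i=1\mid c)=g_i(c/N)$, and query their probabilities.

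The relevance graph has no edges. In every rational outcome, $|c_j/N-b_j|\le1/N$ almost surely. By uniform continuity, all answers converge uniformly to $g(b)$ as $N\to\infty$. This proves the equivalence.

The last claim is Proposition 1 with $n=0$. ∎

**Proof of Theorem 5.** By [6, Theorem 1.1(a)], the following problem is undecidable: given finite simplicial complexes $L\subseteq K$ with $\dim K=4$ and a simplicial map $f:L\to S^2$, decide whether $f$ extends continuously to $K$.

Identify the fixed target semi-algebraically with a round sphere $\mathbb S\subseteq A=[0,1]^3$. Embed $K$ linearly in $B=[0,1]^9$ by placing its vertices at distinct rational points of the moment curve. Compute a triangulation of $B$ with $K$ and $L$ as subcomplexes, and subdivide it barycentrically so that both are full.

Let $\lambda_K(b)$ be the total barycentric weight of $b$ on vertices in $K$. Where it is positive, let $r_K(b)\in K$ be obtained by discarding the other weights and normalising. Define $\lambda_L\le\lambda_K$ and $r_L$ in the same way. Put
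$$\Gamma(b)=\begin{cases}\{f(r_L(b))\}&\text{if }\lambda_L(b)>\frac12,\\ \mathbb S&\text{if }\lambda_L(b)\le\frac12<\lambda_K(b),\\ A&\text{if }\lambda_K(b)\le\frac12.\end{cases}$$
This relation is compact and semi-algebraic, and a formula for it can be computed.

Suppose $f$ has an extension $F:K\to\mathbb S$. On $\{\lambda_L\ge\frac12\}$, the segment from $r_K(b)$ to $r_L(b)$ lies in $K$. So $F\circ r_K$ is homotopic there to $f\circ r_L$. By homotopy extension, $f\circ r_L$ extends from this set to a map $\{\lambda_K\ge\frac12\}\to\mathbb S$. By Tietze's theorem, it extends further to a map $g:B\to A$. The graph of $g$ lies in $\Gamma$, so $b\mapsto(b,g(b))$ is a membrane. By Theorem 1 and Proposition 4, $\Gamma$ is an answer relation that can be emulated acyclically.

Conversely, suppose $\Gamma$ can be emulated acyclically. Take a continuous $g$ whose graph lies within $\delta$ of $\Gamma$. We have $\lambda_K=1$ on $K$ and $\lambda_L=1$ on $L$. By uniform continuity, for small $\delta$ the map $g$ is uniformly close to $\mathbb S$ on $K$ and uniformly close to $f$ on $L$. Radial projection then gives a map $K\to\mathbb S$ whose restriction to $L$ is nowhere antipodal to $f$, and is therefore homotopic to $f$. By homotopy extension, $f$ extends to $K$.

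Now suppose an algorithm decided the problem in the theorem. Given $(K,L,f)$, compute $\Gamma$ and apply Theorem 4. If $\Gamma$ is not an answer relation, then $f$ does not extend. Otherwise we obtain a standard experiment with answer relation $\Gamma$, and running the supposed algorithm on it tells us whether $f$ extends. This contradicts [6]. ∎
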